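# Verifiable Gradient Inversion from Inexact Gradients: Tight Error Thresholds for Fixed-Depth ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The verifiable gradient inversion attack (VGIA) of Diana et al. (2026) certifies its reconstructions when gradients are exact. We determine how much worst-case gradient error such a guarantee can survive. Each coordinate of a full-batch gradient may be off by $\eta$ times the largest contribution of one record. Already at $\eta=4$, VGIA can be shown the gradients of a batch in which every input has moved by a constant distance.

We consider fully connected ReLU networks of fixed depth and fixed input dimension $d$, with a scalar output and the logistic or squared loss. Features lie on a sufficiently fine grid, and a malicious server chooses arbitrary weights for $T$ rounds, with $T$ above a fixed polynomial in the problem size. Let $B$ be the batch size, $P$ the number of parameters, and $m=\min(P,B)$. For $\log T\le m$, exact and certified recovery of all but a small constant fraction of the inputs is possible up to $\eta=\Theta(\sqrt{m\log T})$ and no further. For $\sqrt{P\log B\log T}\lesssim\eta\lesssim\sqrt B$, the best certifiable accuracy is $\Theta(\eta^2/(KB\log T))$, where $K$ is the product of the hidden widths, provided that $K\ge B^{1/d}$ and $\log T$ is at most the first width. Our attacks work for every batch, and our lower bounds cover every adaptive attack.

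## 1 Introduction

In federated learning, a server that controls the model can reconstruct client records from their gradients. For tabular data, it is hard to judge by inspection whether a reconstruction is right. Diana et al. (2026) address this with VGIA, which isolates records between parallel hyperplanes and confirms the isolation with a subspace test.

That test checks an identity between exact gradients. The authors report occasional wrong reconstructions caused by numerical error, observe false positives under local training, and leave privacy mechanisms to future work. This raises the question of how much error any certificate can tolerate.

We show that two different features of the architecture give the answer. The number of parameters decides whether inputs can be recovered exactly. Once they cannot, the number of linear pieces along a line decides how closely they can be located. Our contributions, for the threat model of Section 3, are as follows:

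- We show that four records' worth of error can displace every input by a constant distance, as seen by VGIA in its positive-weight configuration with the logistic loss (Proposition 4.1).
- We give a deterministic attack that recovers all but an $\alpha$ fraction of the inputs exactly under error of order $\sqrt{m\log T}$, for $T$ at least polynomial and $\log T\le m$. It needs neither separation nor linear independence of the inputs (Theorem 4.4).
- For errors up to order $\sqrt B$, we give an attack with certified accuracy $O(\eta^2/(KB\log T))$, for $T$ at least polynomial and $\log T$ at most the first width (Theorem 4.5).
- We prove that on fine grids both bounds are optimal up to constant factors, in the ranges stated in Corollary 5.2.

## 2 Background and Related Work

In FedSGD, the server sends parameters $\theta$ and the client returns the gradient of its loss. We review the work closest to ours.

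**Analytical attacks.** Fowl et al. (2022) recover a record by subtracting the gradients of two neurons with parallel hyperplanes. Diana et al. (2025) place these hyperplanes adaptively. VGIA adds a certificate, under the assumption that the inputs in a slice are linearly independent. Dimitrov et al. (2024) verify reconstructions of batches smaller than the input dimension. Shariati and Alambardar Meybodi (2026) certify records in one round by a peeling procedure.

**Reconstruction from noisy answers.** Dinur and Nissim (2003) recover most of an $n$-bit database from arbitrary subset counts with error $o(\sqrt n)$. Dwork and Yekhanin (2008) do so with Hadamard queries, and more queries are known to buy more tolerance (see Dwork et al., 2017). Muthukrishnan and Nikolov (2012) treat halfspace counts on a known point set through discrepancy. In our problem the positions of the points are the secret, and the available queries are limited by a network. Under differential privacy, Balle et al. (2022) bound reconstruction success, and Cairney-Leeming et al. (2026) locate a sharp transition in the privacy budget.

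**Borrowed techniques.** Our histogram step is a Dinur–Nissim decoder. Our search reweights candidates in the manner of Horstein (1963) and Littlestone (1988). The network constructions follow Shen et al. (2019) and Telgarsky (2016), and the Fourier averaging comes from discrepancy theory (Beck and Chen, 1987). The lower bounds answer with expectations, as is usual for statistical queries (Kearns, 1998), and count sign patterns as in Bartlett et al. (2019).

**Limitation on error tolerance.** To our knowledge, none of the gradient certificates above has a proven guarantee against adversarial error. We also know of no earlier result that determines the tolerable error as a function of the architecture.

## 3 Threat model

The client holds $B$ records $(x_j,y_j)$, with repetitions allowed. Features have $b$ bits, so
$$x_j\in G=\{0,1/q,\dots,(q-1)/q\}^d,\qquad q=2^b.$$
The model $f_\theta$ is a fully connected ReLU network with biases, one output, and hidden widths $N_1,\dots,N_L\ge4$. It has $P$ parameters, and we write
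$$K=N_1\cdots N_L,\qquad m=\min(P,B).$$
A record contributes
$$g_p(\theta;x,y)=\big(\phi(f_\theta(x))-y\big)\,\partial_p f_\theta(x)$$
to coordinate $p$ of the gradient. For the logistic loss, $\phi$ is the sigmoid and $y\in\{0,1\}$. For the squared loss, $\phi$ is the identity and $y\in[-1,1]$. We take $\mathrm{ReLU}'(0)=0$.

As in VGIA, the server chooses $\theta$ freely in each round but cannot change the architecture, and the client uses its full batch. We allow the reply to be inexact. Let $\Delta_p(\theta)=\max_{x\in G,\,y}|g_p(\theta;x,y)|$. A reply $\hat g$ is *admissible* if
$$\Big|\hat g_p-\sum_{j=1}^B g_p(\theta;x_j,y_j)\Big|\le\eta\,\Delta_p(\theta)\qquad\text{for every }p.$$
The errors may depend on the batch and on all earlier rounds. Rescaling the weights does not remove them. The model covers bounded noise, quantization, and the substitution of up to $\eta/2$ records in each round. The server knows $B$ and $\eta\ge1$.

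When $\eta\ge2$, any one record can be replaced without notice, so a certificate must allow exceptions. Fix $\alpha\in(0,1/2)$.

**Definition 3.1.** A deterministic attack has *certified accuracy* $\delta$ if, for every batch and all admissible replies, it outputs at most $B$ points, of which at least $(1-\alpha)B$ can be matched one-to-one with inputs at $\ell_\infty$ distance at most $\delta$. The attack is *exact* if $\delta=0$.

We reconstruct inputs only. Continuous targets cannot be recovered exactly in this model, because moving each of them by up to $\eta/B$ is admissible.

Throughout, $c,C>0$ denote constants that depend only on $d$, $L$ and $\alpha$ and may change from line to line. We assume $B\ge C$.

## 4 Our attacks

### 4.1 Preliminaries

**Parallel hyperplanes.** VGIA gives all first-layer neurons one fixed weight vector $w$. In its simplest configuration, which its experiments use, all later weights and biases are positive.

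**Proposition 4.1.** *Let $d\ge2$, use the logistic loss, and let the inputs lie in $[1/4,3/4]^d$. For every $w$, one can move every input by distance $1/4$ within $[0,1]^d$ so that the gradient of the moved batch is admissible with $\eta=4$, simultaneously for all models in this configuration.*

Further rounds therefore do not help, and neither does a different test on the same queries. All proofs are in the appendices.

**Measuring with the whole network.** The gradient of the output bias is $\sum_j(\phi(f_\theta(x_j))-y_j)$. All parameters can work together to shape this sum, and it incurs the error only once. We say that the server can *measure* a function $h$ if one round gives $\sum_jh(x_j)$ to within $3\eta$. One calibration round is shared by all measurements.

Order $G$ lexicographically, and call a set of consecutive points an *interval*. Define
$$\mathrm{tent}(u)=(1-|2u-1|)_+,\qquad \psi(u)=\phi(\mathrm{tent}(u))-\phi(0),\qquad \Psi_D(u)=\sum_{i=0}^{D-1}\psi(u-i).$$
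Thus $\Psi_D$ is a train of $D$ bumps supported on $[0,D]$.

**Lemma 4.2.** *The server can measure the following functions.*

1. *The indicator of any union of at most $n=\lfloor cm\rfloor$ intervals.*
2. *Any sum of at most $r$ functions $\Psi_D(\xi\cdot x-a_i)$ with a common $\xi$ and with shifts $a_i$ at least $D$ apart. Here $r$ is any integer in $[1,N_1/4]$, and $D$ is an integer in $[cK/r,K]$ determined by $r$ and the widths.*

The first family has about $P$ freely placed boundaries. The second has about $K$ boundaries, most of which cannot be placed individually. This is why $P$ governs exactness while $K$ governs accuracy.

### 4.2 Attack method

**Certified histograms.** Counts of many intervals can be measured jointly, which spreads the error among them.

**Proposition 4.3.** *Let $r\in[1,m]$ be an integer and let $\eta\le c\sqrt{mr}$. For any partition of $G$ into at most $32B$ intervals, $CBm2^r$ rounds give nonnegative integer estimates of the record counts with total absolute error at most $\alpha B/8$. For $r=1$, $CB$ rounds suffice.*

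**Searching without pruning.** VGIA discards a slice as soon as it looks empty. With inexact replies, this could lose a new fraction of the records at each level of the search, and the tolerance would shrink as $b$ grows. We keep a weight on every point of $G$ instead. A record hidden in one step can still be found later, and only the last histogram affects the correctness of the output.

**Beyond exact recovery.** For larger errors, we measure the second family in Lemma 4.2 over many directions and shifts. These measurements constrain the Fourier transform of the batch up to a frequency of order $rKB/\eta^2$. A linear program finds a consistent measure, which we round to a list of points.

### 4.3 Final Algorithm

**Algorithm 1 (exact recovery).** Give every point of $G$ weight 1, and repeat the following steps.

1. Let $W$ be the total weight. Call a point *heavy* if its weight exceeds $W/(8B)$, and make each heavy point its own interval. Cut each remaining run of points, from left to right, into maximal *light* intervals of weight at most $W/(8B)$.
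2. Estimate the counts of all intervals by Proposition 4.3. Let $U$ be the sum of the estimates over the light intervals.
3. If $U\le\alpha B/2$, output the heavy points with their estimated multiplicities, delete any excess over $B$, and stop.
4. Otherwise, double the weight of every point in a light interval with a positive estimate.

**Theorem 4.4.** *Let $r\in[1,m]$ be an integer and let $\eta\le c\sqrt{mr}$. Algorithm 1 is exact and uses at most $CbBm2^r$ rounds, or $CbB$ rounds when $r=1$. Its running time is polynomial in $b$, $B$, $P$ and $2^r$.*

The second attack is specified in Appendix D.

**Theorem 4.5.** *Let $r\in[1,N_1/4]$ be an integer and let $\eta\le c\sqrt B$. There is a non-adaptive attack that uses at most $e^r(KB)^C$ rounds and has certified accuracy $C\eta^2/(rKB)$.*

In particular, coarse features with $q\le K$ are recovered exactly up to $\eta=c\sqrt B$, by rounding the output to $G$. A lower bound below $\sqrt B$ therefore needs a fine grid.

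## 5 Matching Lower Bounds

The client can hide the last digits of a feature by averaging each record's gradient over a short segment containing it. This is admissible as long as the network cannot vary sharply on too many of the segments at once. For segments of length about $\gamma$, the network can cut about $P$ of them by design and about $K\gamma B$ by chance.

**Theorem 5.1.** *Let $q\ge KB^2$ and $T\ge P$. In each case below, there are a distribution of batches and an admissible reply rule with the following property. For every $T$-round attack, possibly adaptive and randomized, that outputs at most $B$ points, the expected fraction of inputs within distance $\delta$ of an output is at most $\alpha$.*

- *(a) $\eta\ge C\sqrt{m\min(m,\log T)}$ and $\delta=0$.*
- *(b) $P\le B$, $\ \eta\ge C\sqrt{P\log B\log T}$, and $\delta=c\min\big(\eta^2/(KB\log T),\,B^{-1/d}\big)$.*

The theorem also applies to attacks that offer no certificate. The term $B^{-1/d}$ is the accuracy that blind guessing achieves on uniform inputs.

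**Corollary 5.2.** *Let $m\ge C$, $q\ge KB^2$ and $T\ge(bKB)^C$.*

1. *The largest error at which an exact $T$-round attack exists is*
$$\Theta\Big(\sqrt{m\min(m,\log T)}\Big).$$
2. *If also $K\ge B^{1/d}$, $\log T\le N_1$ and $C\sqrt{P\log B\log T}\le\eta\le c\sqrt B$, then the best certified accuracy in $T$ rounds is*
$$\Theta\Big(\frac{\eta^2}{KB\log T}\Big).$$

*Proof.* Apply Theorem 4.4 with $r=\min(m,\lfloor\frac12\log T\rfloor)$ and Theorem 4.5 with $r=\lfloor\frac14\log T\rfloor$. Both attacks fit in $T$ rounds. Theorem 5.1 gives the converses, since $T\ge P$ and, in the second case, $P\le B$ and $\eta^2/(KB\log T)\le1/K\le B^{-1/d}$. ∎

**Checking versus finding.** Suppose the inputs are known to be distinct, and the server is handed a list of $B$ distinct candidates. It can measure them in groups of $n$. In $O(B/m)$ rounds, it learns how many are correct to within $\alpha B$, even at $\eta=cm$. By Theorem 5.1, finding such a list on a fine grid with $\log T\le m$ stops being possible at order $\sqrt{m\log T}$. With polynomially many rounds, checking thus tolerates almost quadratically more error than finding.

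## 6 Conclusion and Future Works

Verifiable inversion can be made to tolerate $\Theta(\sqrt{m\log T})$ records' worth of error in the setting of Corollary 5.2 with $\log T\le m$, and no attack does better. Passing this threshold gives little protection, since most inputs can still be located to within $O(1/K)$ until the error reaches order $\sqrt B$.

These results are theoretical and we have not run experiments. Our attacks use many more rounds than VGIA does on exact gradients, and they rely on large, high-precision weights. Our lower bounds concern worst-case errors and do not apply to independent noise that can be averaged away. The fewest rounds needed at a given error, the dependence on a growing $d$, and the effect of bounding the weights remain open.

## Impact Statement

This work describes attacks that could be misused. Its purpose is to help auditors judge perturbation defenses, since an error large enough to break an existing certificate can be far too small to protect the records.

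## A Proof of Proposition 4.1

Choose $v\perp w$ with $\|v\|_\infty=1/4$. Sort the records of each label by $w\cdot x$, and move them alternately by $+v$ and $-v$. No pre-activation changes, so only the gradients of first-layer weights are affected.

The later layers are always active. Hence the derivative of $f_\theta$ with respect to the output of first-layer neuron $i$ is a constant $\kappa_i>0$, and $f_\theta$ is nondecreasing in $w\cdot x$. The gradient of weight $(i,k)$ changes by
$$\kappa_iv_k\sum_{j\text{ activates }i}\pm\big(\phi(f_\theta(x_j))-y_j\big).$$
Within one label, the active records form a final segment of the order. Their residuals are monotone, have one sign, and have magnitude at most 1, so their alternating sum has magnitude at most 1. The total change is at most $\kappa_i/2$.

If no record activates neuron $i$, the change is zero. Otherwise, take an active input and the label that gives it a residual of magnitude at least $1/2$. Its $k$-th feature is at least $1/4$, so $\Delta_{(i,k)}\ge\kappa_i/8$. ∎

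## B Proof of Lemma 4.2

**Unions of intervals.** The linear map $t(x)=\sum_iq^{d-i+1}x_i$ sends $G$, in order, onto $\{0,\dots,q^d-1\}$. Let $F$ interpolate the given indicator linearly between consecutive integers. Then $F$ is a constant plus a linear combination of at most $4n$ terms $(t-e)_+$ with integer breakpoints $e$. If $L=1$, the hidden layer represents $F$, since $N_1\ge cP$.

If $L\ge2$, choose $\ell$ maximizing $N_\ell N_{\ell+1}$, so that this product is at least $cP$. Put $n_1=\lfloor N_\ell/2\rfloor$ and $n_2=\lfloor N_{\ell+1}/2\rfloor-1$. Then $n_1n_2\ge N_\ell N_{\ell+1}/15\ge4n$ when the constant in $n$ is small.

Divide $\{0,\dots,q^d-1\}$ into at most $n_1$ runs, each containing at most $n_2$ breakpoints. On each run we can write
$$F=\sum_{i=1}^{2n_2+2}(-1)^i(A_i)_+,$$
with affine functions $A_i$ that depend on the run. Two terms give the affine part of $F$, and two more are available for each breakpoint, one for each sign of its coefficient.

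For fixed $i$, join the pieces $A_i$ linearly between runs. The result is a constant plus a combination of terms $(t-e)_+$, where $e$ ranges over the at most $2n_1$ endpoints of runs. Layer $\ell$ computes these terms and layer $\ell+1$ computes the $(A_i)_+$. Every other layer passes on one bounded scalar through a neuron with a large bias.

**Trains of bumps.** The function $z_k(u)=\sum_{i<k}\mathrm{tent}(ku-i)$ needs $2k+1$ neurons and vanishes outside $(0,1)$. It satisfies $z_k\circ z_{k'}=z_{2kk'}$. Put
$$k_1=\Big\lfloor\frac{\lfloor N_1/r\rfloor-1}{2}\Big\rfloor,\qquad k_\ell=\Big\lfloor\frac{N_\ell-1}{2}\Big\rfloor\quad(\ell\ge2),\qquad D=2^{L-1}\prod_\ell k_\ell.$$
Then $cK/r\le D\le K$. The first layer computes $\sum_iz_{k_1}((\xi\cdot x-a_i)/D)$, and layer $\ell$ applies $z_{k_\ell}$. At most one summand is nonzero at any point, so the result is $H(x)=\sum_iz_D((\xi\cdot x-a_i)/D)$. The function to be measured is $\phi(H)-\phi(0)$.

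**Reading the output bias.** For the squared loss, both kinds of function $h$ take values in $[0,1]$ on $G$ and are represented by the network. Set $f_\theta=Bh$ and divide the reply by $B$. Since $\Delta_p\le B+1$ and $|\sum_jy_j|\le B$, the error is at most $2\eta+1\le3\eta$.

For the logistic loss, $\Delta_p\le1$, and a calibration round with $f_\theta=0$ gives $\sum_jy_j$ to within $\eta$. For a train of bumps, set $f_\theta=H$. For an indicator $h$, set $f_\theta=(2h-1)\log B$, so that $|\phi(f_\theta)-h|\le1/B$ on $G$. The error is again at most $3\eta$. ∎

## C Proofs for exact recovery

We use twice the fact that rounding an estimate of an integer to the nearest integer at most doubles its error.

### C.1 Proof of Proposition 4.3

Since $1\le\eta\le cm$, we may assume that $m$ is large, so $n$ is of order $m$. Divide the intervals into at most $CB/m$ blocks of at most $n$ intervals. Divide each block into $r$ groups, possibly empty, of size at most $k=\lceil n/r\rceil\le2m/r$.

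There is an explicit multiset $S\subseteq\{\pm1\}^k$ of size $O(k^2)$ whose uniform distribution has unbiased, four-wise independent coordinates (Alon et al., 1986). For each $s\in S$ and $\tau\in\{\pm1\}^r$, give the $i$-th interval of group $a$ the sign $\tau_as_i$. Measure the union of the positive intervals of the block, and the union of its negative intervals. This takes $CBm2^r$ rounds over all blocks.

By linear programming, find nonnegative counts that match every measurement to within $3\eta$. The true counts are feasible. Let $e=(e_1,\dots,e_r)$ be the error on one block, split by groups and padded with zeros. Then $|\sum_a\tau_a\langle s,e_a\rangle|\le12\eta$ for all $s$ and $\tau$, and hence
$$\sum_a|\langle s,e_a\rangle|\le12\eta\qquad\text{for every }s\in S.$$
For uniform $s$, the variable $Z=\langle s,e_a\rangle$ has $\mathbb EZ^2=\|e_a\|_2^2$ and $\mathbb EZ^4\le3\|e_a\|_2^4$. Hölder's inequality gives $\mathbb E|Z|\ge\|e_a\|_2/\sqrt3$. Therefore
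$$\|e\|_1\le\sqrt k\sum_a\|e_a\|_2\le12\sqrt{3k}\,\eta.$$
After summing over blocks and rounding, the total error is at most $CB\eta/\sqrt{mr}\le\alpha B/8$.

For $r=1$, take $S$ to be the rows of a Hadamard matrix of order between $k$ and $2k$, restricted to $k$ columns. Orthogonality gives $\|e\|_2\le\max_s|\langle s,e\rangle|\le12\eta$. The same error bound follows with $CB$ rounds. ∎

### C.2 Proof of Theorem 4.4

**Size of the partition.** There are fewer than $8B$ heavy points, so there are at most $8B$ runs of other points. Two consecutive light intervals in one run have total weight above $W/(8B)$. There are thus at most $16B+8B$ light intervals, and at most $32B$ intervals in all. Proposition 4.3 applies, with total error at most $E=\alpha B/8$.

**Termination.** Consider
$$\Phi=\sum_{j=1}^B\log\frac{\mathrm{weight}(x_j)}{W}.$$
It starts at $-Bd\log q$ and is never positive. In a doubling step, $U>\alpha B/2=4E$. At most $U$ light intervals are doubled, so $W$ grows by a factor of at most $1+U/(8B)$. These intervals contain at least $U-E\ge3U/4$ records. Hence $\Phi$ grows by at least
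$$\tfrac34U\log2-\tfrac18U\ \ge\ \tfrac13U\ \ge\ \tfrac16\alpha B.$$
There are at most $6d\log(q)/\alpha\le Cb$ doubling steps.

**Correctness.** At the last step, the sum over all intervals of the smaller of the true and estimated counts is at least $B-E$. Light intervals contribute at most $U$ to this sum, and trimming the output removes at most $E$ points. At least $B-2E-U\ge(1-\alpha)B$ inputs are matched exactly.

The weights are integers of $O(b)$ bits and are constant on $O(bB)$ intervals. Each partition can therefore be computed in polynomial time without listing $G$. ∎

## D Proof of Theorem 4.5

**Lemma D.1.** *For integers $M,r\ge1$, there is a family $\mathcal F$ of at most $CM^3e^r$ subsets of $[M]$, each of size at most $r$, with the following property. If $Z\in\mathbb R^M$ and $|\sum_{i\in I}Z_i|\le1$ for all $I\in\mathcal F$, then $\|Z\|_2^2\le C(1+M/r^2)$.*

*Proof.* For $k\in[M]$, put $\ell=\min(k,\lceil r/\log(eM/k)\rceil)\le r$. A random $\ell$-set lies inside a given $k$-set with probability
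$$\binom k\ell\Big/\binom M\ell\ \ge\ \Big(\frac{k}{eM}\Big)^{\ell}\ \ge\ \frac{e^{-r}}{eM}.$$
With $\lceil M^2e^{r+1}\rceil$ independent draws, the probability that no draw lies inside it is at most $e^{-M}$. There are at most $2^M$ sets of size $k$, so some choice of draws works for all of them. Let $\mathcal F$ collect these choices over all $k$.

Some member of $\mathcal F$ of size $\ell$ lies among the indices of the $k$ largest entries of $Z$. The $k$-th largest entry is therefore at most $1/\ell\le1/k+\log(eM/k)/r$. The same holds for $-Z$. Summing the squares of the positive and the negative entries, and using $\sum_k\log^2(eM/k)\le5M$, proves the lemma. ∎

**The attack.** Let $\varepsilon>0$ be a small constant chosen below, and assume $\eta^2\le\varepsilon B$. The constants $C$ in (1)–(3) do not depend on $\varepsilon$. Take $D$ from Lemma 4.2, write $\Psi=\Psi_D$, and set
$$\Omega=\varepsilon Dr^2B/\eta^2\ \ge\ D.$$
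Identify $[M]$ with the integers $k$ satisfying $|k|\le d\Omega/D+2$, so that $M\le C\Omega/D$. Consider the functions
$$h_{\xi,a,I}(x)=\sum_{k\in I}\Psi(\xi\cdot x-a-kD),\qquad \xi\in[-\Omega,\Omega]^d,\quad a\in[0,D],\quad I\in\mathcal F.$$
Each is a 2-Lipschitz function of $\xi\cdot x-a$. Measure those with $(\xi,a)$ in a net of mesh $c/B$, so that every function in the family is within $1/B$ of a measured one on $[0,1]^d$. This takes at most $e^r(KB)^C$ rounds.

Find a nonnegative measure $\mu$ of mass $B$, supported on a grid of mesh $c/(\Omega B)$ in $[0,1]^d$, that matches all measurements to within $4\eta$. This linear program is feasible, since moving the true inputs to that grid changes each sum by at most 1. Let $X$ be the counting measure of the inputs, and put $\nu=X-\mu$. Every $h$ in the family satisfies $|\int h\,d\nu|\le7\eta+2\le9\eta$.

**A Fourier bound.** Write $Z_\xi(a)=\int\Psi(\xi\cdot x-a)\,d\nu(x)$. For $a\in[0,D]$, the terms $Z_\xi(a+kD)$ vanish outside our range of $k$. Lemma D.1 gives
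$$\sum_{k\in\mathbb Z}Z_\xi(a+kD)^2\le C\eta^2\Big(1+\frac{\Omega}{Dr^2}\Big)\le C\varepsilon B.$$
Let $\hat\nu(\xi)=\int e^{-2\pi i\xi\cdot x}d\nu(x)$. Integrating over $a\in[0,D]$ and applying Plancherel's identity yields
$$\int_{\mathbb R}|\hat\Psi(\omega)|^2\,|\hat\nu(\omega\xi)|^2\,d\omega\le C\varepsilon BD.\tag{1}$$

We have $\hat\Psi(\omega)=\hat\psi(\omega)\sum_{k=0}^{D-1}e^{-2\pi ik\omega}$. The bump $\psi$ is symmetric about $1/2$ and strictly increasing on $[0,1/2]$, so
$$\hat\psi(1)=2\int_0^{1/2}\psi(u)\cos(2\pi u)\,du<0.$$
Hence $|\hat\Psi(\omega)|\ge cD$ for $1\le\omega\le1+c/D$. Restrict (1) to these $\omega$ and integrate over $\xi\in[-\Omega,\Omega]^d$. The substitution $\xi\mapsto\omega\xi$ enlarges the cube and has Jacobian at most $2^d$. We obtain
$$\int_{[-\Omega,\Omega]^d}|\hat\nu(\xi)|^2\,d\xi\le C\varepsilon B\,\Omega^d.\tag{2}$$

**From frequencies to positions.** The Fejér kernel
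$$F(x)=\Omega^d\prod_{i=1}^d\Big(\frac{\sin\pi\Omega x_i}{\pi\Omega x_i}\Big)^2$$
is a probability density. Its Fourier transform is bounded by 1 and supported on $[-\Omega,\Omega]^d$, so (2) gives $\|F*\nu\|_2^2\le C\varepsilon B\Omega^d$. For an integer $R\ge1$, put $\rho=R/\Omega$. The mass of $F$ outside $[-\rho,\rho]^d$ is at most $d/R$.

Let $A$ be any sub-multiset of the inputs, and let $A^\rho$ be its $\rho$-neighborhood in $\ell_\infty$. This neighborhood has volume at most $B(2R/\Omega)^d$. It receives mass at least $|A|-dB/R$ from $F*X$, and at most $\mu(A^{2\rho})+dB/R$ from $F*\mu$. By Cauchy–Schwarz,
$$|A|\le\mu(A^{2\rho})+\big(2d/R+C\sqrt\varepsilon R^{d/2}\big)B.\tag{3}$$

**The output.** Consider the $R$ partitions of $\mathbb R^d$ into cubes of side $5\rho R$, shifted along the diagonal by multiples of $5\rho$. Any point is within $2\rho$ of a face in at most $d$ of them. The server picks a partition in which such points have $\mu$-mass at most $dB/R$.

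Apply (3) to the inputs lying in cubes $Q$ with $X(Q)>\mu(Q)$. Their $2\rho$-neighborhood consists of points in these cubes and points within $2\rho$ of a face. Thus
$$\sum_Q\big(X(Q)-\mu(Q)\big)_+\le\big(3d/R+C\sqrt\varepsilon R^{d/2}\big)B.$$
Choose $R$ large and then $\varepsilon$ small, so that the right side is at most $\alpha B/8$. Since $X$ and $\mu$ have equal mass, the numbers $\mu(Q)$ have total error at most $\alpha B/4$. After rounding to integers, the error is at most $\alpha B/2$.

Output the centers of the cubes with these multiplicities, and delete any excess over $B$. This deletes at most $\alpha B/2$ points. At least $(1-\alpha)B$ inputs are matched within distance $5R^2/\Omega\le C\eta^2/(rKB)$. ∎

## E Proof of Theorem 5.1

All targets are set to 0.

**Case (a) with $P>B$.** Draw the inputs independently and uniformly from $G$. Reply with the expected gradient when it is admissible, and with the true gradient otherwise.

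Consider the run in which the expected gradient is always returned. Its queries and output are independent of the batch. In units of $\Delta_p$, each error is at most $2B$. By Hoeffding's inequality, it exceeds $\eta$ with probability at most $2e^{-\eta^2/(2B)}$. There are $TP\le T^2$ coordinates in the run. Under the hypothesis of (a), the real run therefore equals this one except with probability $\alpha/2$. In this run, a given input is listed with probability at most $B/q^d\le\alpha/2$.

From now on, assume $P\le B$, so that $K\le B^L$.

**The distribution.** Let $\lambda\ge4/\alpha$ be a constant power of two. Let $\gamma$ be the largest power of two not exceeding
$$\frac1{KB^2}\quad\text{in case (a)},\qquad c_1\min\Big(\frac{\eta^2}{KB\log T},\,B^{-1/d}\Big)\quad\text{in case (b)},$$
where $c_1$ is a small constant. For large $B$, both expressions are at least $1/(KB^2)$. Hence $\gamma\ge1/q$ and $\gamma\ge1/(2KB^2)$.

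Draw the inputs independently and uniformly from $G_\gamma=\gamma\mathbb Z^d\cap[0,1)^d\subseteq G$. Cut each row of $G_\gamma$ parallel to the first axis into *segments* of $\lambda$ consecutive points. Let $S_j$ be the segment containing $x_j$. The *averaged reply* is
$$\bar g_p(\theta)=\sum_j\frac1\lambda\sum_{x\in S_j}g_p(\theta;x,0).$$
The client sends it when it is admissible, and otherwise sends the true gradient.

**Counting level sets.** Let $\mathcal A$ consist of all sets $\{x\in G_\gamma:u(x)>\tau\}$, where $\tau\in\mathbb R$ and $u$ is one of $f_\theta$, $\partial_pf_\theta$ and $f_\theta\partial_pf_\theta$, for any $\theta$ and $p$.

We use Warren's bound in the form given by Goldberg and Jerrum (1995). It implies that $M$ polynomials of degree at most $k$ in $v$ variables have at most $(8ekM)^v$ sign patterns, with zero counted as a sign.

Fix the activation patterns of the first $\ell-1$ layers at all points of $G_\gamma$. The pre-activations of layer $\ell$ at these points are then at most $P\gamma^{-d}$ polynomials in $\theta$ of degree at most $L$. Once the patterns of all layers are fixed, each $u(x)-\tau$ is a polynomial in $(\theta,\tau)$ of degree at most $2L+2$. Applying the bound $L+1$ times gives
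$$|\mathcal A|\le3P\,(CP\gamma^{-d})^{(L+1)(P+1)}\le B^{CP}.\tag{4}$$

**Few segments are split.** A set *splits* a segment if it contains some but not all of its points. Along a line, layer $\ell$ divides each existing linear piece into at most $N_\ell+1$ pieces. The activation pattern is therefore constant on each of at most $2^LK$ intervals. On each interval, $u$ is a polynomial of degree at most two.

A member of $\mathcal A$ thus splits at most $CK$ of the $1/(\lambda\gamma)$ segments in a row. The number of indices $j$ for which it splits $S_j$ is binomial with mean at most $CK\gamma B$. By (4), the probability that some member splits at least $V$ of the $S_j$ is at most
$$B^{CP}\,(CK\gamma B/V)^V.$$
This is at most $\alpha/4$ for an integer $V$ satisfying
$$V\le CP\quad\text{in case (a)},\qquad V\le C(K\gamma B+P\log B)\quad\text{in case (b)}.\tag{5}$$
In case (a) we used $K\gamma B\le1/B$. Call the segments $S_1,\dots,S_B$ *good* if every member of $\mathcal A$ splits at most $V$ of them.

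**The averaged reply is admissible.** Suppose the segments are good. Let $\mathrm{osc}_j(u)=\max_{S_j}u-\min_{S_j}u$. This is the length of the set of levels $\tau$ for which $\{u>\tau\}$ splits $S_j$. So if the level sets of $u$ lie in $\mathcal A$ and its values lie in an interval of length $a$, then $\sum_j\mathrm{osc}_j(u)\le aV$.

Coordinates with $\Delta_p=0$ have no error. For the squared loss, $g_p/\Delta_p=f_\theta\partial_pf_\theta/\Delta_p$ lies in $[-1,1]$. For the logistic loss, one of the two labels gives a residual of magnitude at least $1/2$ at each input, so $|\partial_pf_\theta|\le2\Delta_p$. Consequently
$$\mathrm{osc}_j(g_p/\Delta_p)\le2\,\mathrm{osc}_j(\phi(f_\theta))+\mathrm{osc}_j(\partial_pf_\theta/\Delta_p).$$
For both losses, and for all $\theta$ and $p$, it follows that
$$\sum_j\mathrm{osc}_j(g_p/\Delta_p)\le6V,\qquad\sum_j\mathrm{osc}_j(g_p/\Delta_p)^2\le12V.$$

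Consider the *ideal run*, in which the averaged reply is always returned. Its queries and output depend only on the segments and the attacker's coins. Given these, the $x_j$ are independent and uniform on their segments. In units of $\Delta_p$, each error is at most $6V$. By Hoeffding's inequality, it exceeds $\eta$ with probability at most $2e^{-\eta^2/(6V)}$.

Take $c_1$ small and the constants in the hypotheses on $\eta$ large. Then (5) gives either $\eta\ge6V$, or $\eta^2\ge C'V\log T$ with $C'$ as large as we wish. A union bound over the $TP\le T^2$ coordinates shows that all replies are admissible except with probability $\alpha/4$. Including the chance that the segments are not good, the real and ideal runs agree except with probability $\alpha/2$.

**The ideal run locates few inputs.** Each output is within $\gamma/3$ of at most one point of $G_\gamma$, so the attack covers at most $B$ such points. Among inputs that are alone in their segments, the expected number covered is at most $B/\lambda\le\alpha B/4$. A given input shares its segment with probability at most $B\lambda\gamma^d\le\alpha/4$.

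In the real run, the expected fraction of inputs within $\gamma/3$ of an output is therefore at most $\alpha/2+\alpha/4+\alpha/4=\alpha$. This proves both cases. ∎
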